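# SIMULTANEOUS ITERATED LOGARITHM LAWS FOR NONPARAMETRIC REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Hall proved that a fixed design kernel regression estimator obeys a law of the iterated logarithm at any one point, asking only finite variance of the errors. We determine the Borel sets on which the law holds at all points at once. The kernel is radial, compactly supported and of bounded variation, the bandwidth satisfies Hall's conditions, and the design is locally equidistributed with a positive, continuous density. Finite variance suffices on a set if and only if it is a countable union of sets, each of which can be covered by $O(\log\log 1/r)$ balls of radius $r$. More generally, for each Borel set and each error distribution with finite variance, the values of the normalized lim sup on the set almost surely form an interval, and we identify both endpoints.

*AMS subject classifications.* Primary 60F15; secondary 62G08, 28A78.

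*Key words and phrases.* Covering number, exceptional point, finite variance, fixed design, law of the iterated logarithm.

## 1. Introduction

Suppose that we observe
$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n,$$
at fixed points $x_i\in\mathbb R^d$, with independent and identically distributed errors, and estimate $g$ by
$$\hat g_n(x)=\sum_{i=1}^nY_iL\{(x_i-x)/h_n\}\Big/\sum_{i=1}^nL\{(x_i-x)/h_n\}.$$
Write $f$ for the design density and put
$$\Lambda(x)=\limsup_{n\to\infty}\left\{\frac{nh_n^df(x)}{2(\int L^2)\log\log n}\right\}^{1/2}|\hat g_n(x)-E\hat g_n(x)|.$$
Hall's law of the iterated logarithm (LIL) [10] gives $\Lambda(x)=1$ almost surely for each $x$. Its distinguishing feature is that the errors need no moment beyond the second.

The null set in this law depends on $x$. We ask for which sets $F$ the same assumption yields $\Lambda(x)=1$ at every $x\in F$, outside a single null set. Countable sets qualify, and since the moment condition is minimal one might expect that no others do. In fact some Cantor sets qualify too. Under the conditions of Section 2, a Borel set does so exactly when it is a countable union of sets with covering numbers $O(\log\log 1/r)$. On any other Borel set, some error distribution with finite variance produces a point where $\Lambda=\infty$. Roughly speaking, a single error disturbs the law only if its square is of order $nh_n^d\log\log n$ or more. Finite variance therefore leaves a factor $\log\log n$ to spare, and this pays for that many windows.

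We deduce this from a description of the range of $\Lambda$ on $F$, for any given error distribution with finite variance. The range is an interval. Its left endpoint depends on $F$ alone, through an index of Hausdorff type. Its right endpoint depends on an index of packing type, and on a series which weighs the size of $F$ against the tail of the errors.

Earlier exact rates for kernel estimators mostly concern either one point, as in Härdle [11], Hall [10], Arcones [1] and Einmahl and Mason [6], or a set with interior, where $\log n$ replaces $\log\log n$ [7]. Exceptions to the LIL were studied for Brownian motion by Orey and Taylor [18], in whose work logarithmic gauges already appear, and for empirical increments by Deheuvels and Mason [4]. Closest to our right endpoint are the results of Khoshnevisan, Peres and Xiao [16], who showed that packing dimension governs the fastest Brownian point in a set, and the entropy test of Khoshnevisan, Levin and Méndez-Hernández [15] for dynamical walks. We borrow their use of countable decompositions and category. Our left endpoint is related to the theory of slow points [3, 9, 13, 14], which deals with bounded standardized fluctuations. Competition between a Gaussian part and extreme observations occurs in Giné, Koltchinskii and Zinn [8], and the windows around our large errors form a random covering of the kind treated in [17]. We know of no earlier result which characterizes the sets where finite variance suffices, or which gives the range of $\Lambda$ on a set.

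Category arguments find the largest value of $\Lambda$, but an intermediate value requires a deviation to be controlled from both sides. We obtain deviations of prescribed height by a linear change of measure, or from a single large error, and then choose a point at which they occur infinitely often. No strong approximation is used.

Section 2 contains the theorem and its consequences. The tools are collected in Section 3 and applied in Section 4.

## 2. Main theorem

Let $K$ be a right-continuous function of bounded variation on $[0,\infty)$ which vanishes on $[1,\infty)$, and assume that
$$L(u)=K(\|u\|),\qquad \int L=1.\tag{2.1}$$
After a change of scale, this includes the kernels of the theorem in [10]. The errors are independent copies of a variable $e$ with
$$E(e)=0,\qquad E(e^2)=1.\tag{2.2}$$
The bandwidth condition is that of [10]: for some $0<\alpha<1$ and slowly varying $\ell$,
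$$h_n\downarrow0,\qquad nh_n^d\uparrow\infty,\qquad nh_n^d\asymp n^\alpha\ell(n).\tag{2.3}$$
Let $f$ be positive and continuous on an open set $U\subseteq\mathbb R^d$. We require of the design that for each bounded box $B$, of volume $|B|$,
$$(nh_n^d)^{-1}\#\{i\le n:x_i\in x+h_nB\}\to f(x)|B|,\tag{2.4}$$
uniformly on compact subsets of $U$. This is a deterministic condition. By Lemma 3.1 it holds for almost every realization of a random sample with density $f$ on $U$.

For a bounded set $A$, let $N(A,r)$ be the least number of closed balls of radius $r$ which cover $A$. Put $\phi_s(r)=\exp\{-(\log 1/r)^s\}$, and let $\mathscr H^{\phi_s}$ be Hausdorff measure with this gauge. Define
$$\delta(F)=\inf\{0<s<1:\mathscr H^{\phi_s}(F)=0\},$$
with $\delta(F)=1$ if there is no such $s$. Let $\rho(F)\in[0,\infty]$ be the infimum of those $\rho>0$ for which $F$ is a countable union of sets $A$ with $N(A,r)=O\{(\log 1/r)^\rho\}$ as $r\to0$. Note that $\rho(F)<\infty$ implies $\delta(F)=0$.

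Finally, call $F$ *admissible* for the error distribution if it is a countable union of bounded sets $A$ with
$$\sum_nN(A,h_n)\,h_n^d\,P(e^2>nh_n^d\log\log n)<\infty.\tag{2.5}$$

**THEOREM.** *Assume (2.1)–(2.4), and let $F\subseteq U$ be a nonempty Borel set. With probability 1, the set $\Lambda(F)=\{\Lambda(x):x\in F\}$ is an interval of $[0,\infty]$ which contains 1 and has left endpoint*
$$\{1-\delta(F)\}^{1/2}.$$
*If $F$ is admissible, its right endpoint is*
$$\{1+\rho(F)\}^{1/2}.$$
*If $F$ is not admissible, it contains the whole of $[1,\infty]$.*

Thus, for given errors, the LIL holds throughout $F$ if and only if $F$ is admissible and $\rho(F)=0$. The proof shows that both one-sided versions of the law then hold throughout $F$ as well. Except as stated, we make no claim that the endpoints are attained.

**COROLLARY.** *Assume (2.1), (2.3) and (2.4). For a Borel set $F\subseteq U$ the following are equivalent.*

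(a) *For every error distribution satisfying (2.2), almost surely $\Lambda(x)=1$ for all $x\in F$.*

(b) *For every such distribution, almost surely $\Lambda(x)<\infty$ for all $x\in F$.*

(c) *$F$ is a countable union of sets $A$ with $N(A,r)=O(\log\log 1/r)$ as $r\to0$.*

Condition (c) makes no reference to the kernel, the bandwidth or the design.

For examples, place in $U$ a copy $F$ of the linear Cantor set $\{\sum_{j\ge j_0}\omega_jr_j:\omega_j=0,1\}$, where $r_{j+1}/r_j\to0$. Every *portion* of $F$, meaning a nonempty relatively open subset, has covering number of order $2^j$ when $r_{j+1}\le r<r_j$. By Baire's theorem nothing is gained by decomposing $F$, and Lemma 3.3 turns (2.5) into a moment condition. In the following, moment conditions refer to large $|e|$.

- If $r_j=\exp\{-\exp(2^{j/a})\}$ with $a>0$, the LIL holds throughout $F$ exactly when $E\{e^2(\log\log|e|)^{a-1}\}<\infty$.
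- If $r_j=\exp(-2^{j/a})$ with $a>0$, the endpoints are $1$ and $(1+a)^{1/2}$ when $E\{e^2(\log|e|)^a/\log\log|e|\}<\infty$. Otherwise $\Lambda(F)=[1,\infty]$.
- If $r_j=\exp(-j^{1/a})$ with $0<a<1$, the endpoints are $(1-a)^{1/2}$ and $\infty$ for all errors satisfying (2.2).

## 3. Preparatory lemmas

Throughout, $D$ is a compact subset of $U$ and $B(x,r)$ is a closed ball. Constants $C$ and terms $o(1)$ are uniform in $x\in D$ and in any index set $J$ which appears. Real subscripts are rounded down. Put
$$v_n=nh_n^d,\qquad b_n=\log\log\max(n,16),\qquad \kappa(x)^2=f(x)\int L^2,$$
$$t_n=(2v_nb_n)^{1/2},\qquad w_n=v_n^{1/2}b_n^{1/4},\qquad W_n=(n/b_n,\,nb_n].$$
Then $w_n=o(t_n)$. By (2.3) and Potter's bounds, $\log(1/h_n)\asymp\log n$ for large $n$, and for $m\le n$,
$$C^{-1}(n/m)^{\alpha/2}\le v_n/v_m\le n/m,\qquad 1\le(h_m/h_n)^d\le n/m.\tag{3.1}$$
For a set $J$ of positive integers, define
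$$S_n^J(y)=\sum_{i\in J,\,i\le n}e_iL\{(x_i-y)/h_n\},\qquad M_n^J(x)=\sup_{y\in B(x,h_n)}|S_n^J(y)|.$$
We omit $J$ when it contains all indices. By (2.1), there is a finite signed measure $\nu$ on $(0,1]$ such that
$$L(u)=\int I(\|u\|<a)\,\nu(da).\tag{3.2}$$

**LEMMA 3.1.** (a) *Almost every realization of an independent sample from a distribution with density $f$ on $U$ satisfies (2.4).*

(b) *If (2.4) holds, it holds uniformly over convex subsets $B$ of any fixed ball. Moreover $\sum_{i\le n}L\{(x_i-x)/h_n\}\sim f(x)v_n$, and uniformly in $h_n\le h\le2h_n$ and $y,y'\in B(x,2h_n)$,*
$$\sum_{i\le n}L\Big(\frac{x_i-y}h\Big)L\Big(\frac{x_i-y'}h\Big)=nh^d\Big\{f(x)\int L(u)L\Big(u+\frac{y-y'}h\Big)du+o(1)\Big\}.\tag{3.3}$$

PROOF. (a) The count in (2.4) is binomial with mean $v_n\{f(x)|B|+o(1)\}$. By Bernstein's inequality, it deviates from its mean by $\varepsilon v_n$ with probability at most $2\exp(-v_n/C)$. A grid of mesh $h_n/n$ has polynomially many points near $D$. The Borel–Cantelli lemma therefore gives (2.4) uniformly on these grids, for all rational boxes. The general case follows by enclosing $B$ between two rational boxes.

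(b) In a cubic lattice of mesh $\eta$, the cubes meeting the boundary of such a convex set have total volume $O(\eta)$, uniformly in the set. This gives the first claim. By (3.2), the other two follow on applying it to balls and to intersections of two balls. □

In particular,
$$\Lambda(x)=\limsup_{n\to\infty}|S_n(x)|/\{\kappa(x)t_n\}.$$

**LEMMA 3.2.** *Suppose only that the $e_i$ are independent, with zero means and variances at most 2. If $J\subseteq[1,2m]$, then*
$$E\Big\{\sup_{p\ge m}M_p^J(x)^2\Big\}\le Cv_m.\tag{3.4}$$
*For arbitrary $J$, as $n\to\infty$,*
$$P\{M_p^J(x)>w_p\text{ for some }p\in W_n\}=o(1).\tag{3.5}$$

PROOF. Only indices with $\|x_i-x\|\le2h_m$ contribute to (3.4), and there are at most $Cv_m$ of these. The sets $\{i:i\le p,\ \|x_i-y\|<r\}$ form a Vapnik–Chervonenkis class with index bounded in terms of $d$. By symmetrization and the entropy bound for such classes ([19], Sections 3, 4 and 7), the supremum of $|\sum e_i|$ over the class has second moment at most $C\sum E(e_i^2)$, all sums being restricted to the contributing indices. Now (3.2) gives (3.4).

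For (3.5), cover $W_n$ by $O(\log b_n)$ intervals $[m,2m]$. By (3.4) and Chebyshev's inequality, each contributes probability $O(b_n^{-1/2})$. □

For the next two lemmas, put $q=8/\alpha$ and
$$\Psi_A(n)=N(A,h_n)v_n,\qquad \tau(z)=\min\{n:t_n\ge z\},\qquad \pi_k=v_{2^k}E\{\min(1,|e|/t_{2^k})^q\}.$$

**LEMMA 3.3.** *Let $A$ be nonempty and bounded, and let $\gamma>0$. Then (2.5) is equivalent to $E\Psi_A\{\tau(\gamma|e|)\}<\infty$, and implies $\sum_kN(A,h_{2^k})\pi_k<\infty$. It holds whenever $N(A,r)=O(\log\log 1/r)$. In particular, $\sum\pi_k<\infty$.*

PROOF. For $m\le n$ we have $N(A,h_m)\le N(A,h_n)\le C(h_m/h_n)^dN(A,h_m)$. Hence by (3.1),
$$C^{-1}(n/m)^{\alpha/2}\le\Psi_A(n)/\Psi_A(m)\le Cn/m,\qquad (t_m/t_n)^q\le C(m/n)^2.$$
It follows that $\tau(\gamma z)\asymp\tau(z)$, and that $\sum_{n<m}\Psi_A(n)/n\asymp\Psi_A(m)$ for $m\ge2$. Apart from initial terms, the series (2.5) is the expectation of the last sum with $m=\tau(\sqrt2|e|)$. This proves the equivalence.

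Summing geometric series on either side of $2^k=\tau(z)$, we obtain
$$\sum_k\Psi_A(2^k)\min(1,z/t_{2^k})^q\le C\Psi_A\{\tau(z)\},$$
which gives the second claim. Finally, if $N(A,r)=O(\log\log 1/r)$, then $\Psi_A\{\tau(z)\}\le Ct_{\tau(z)}^2\le C(1+z^2)$. □

**LEMMA 3.4.** *If $c>0$ and $0<\theta<c^2$, then for all $k\ge1$,*
$$P\{M_p^J(x)>c\kappa(x)t_p\text{ for some }2^k<p\le2^{k+1}\}\le C(k^{-\theta}+\pi_k).$$

PROOF. We use the Fuk–Nagaev inequality of Einmahl and Li [5]. If $Z_1,\dots,Z_n$ are independent, centred elements of a separable Banach space with finite $q$th moments, $q>2$, then for $\eta,t>0$,
$$P\Big(\max_{p\le n}\Big\|\sum_{i\le p}Z_i\Big\|\ge2E\Big\|\sum_{i\le n}Z_i\Big\|+t\Big)\le\exp\Big\{-\frac{t^2}{(2+\eta)\sigma^2}\Big\}+C_{\eta,q}t^{-q}\sum_{i\le n}E\|Z_i\|^q.$$
Here $\sigma^2$ is the supremum of $\sum E\{\varphi(Z_i)^2\}$ over linear functionals $\varphi$ of norm at most 1.

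Fix $1<\lambda<2$ and, for large $k$, split $(2^k,2^{k+1}]$ into boundedly many intervals $(m,n]$ with $n\le\lambda m$. In one such interval, at most $Cv_m$ indices contribute, namely those $i\in J$ with $i\le n$ and $\|x_i-x\|\le2h_m$. For these indices replace $e_i$ by
$$e_i'=e_iI(|e_i|\le t_m)-E\{eI(|e|\le t_m)\}.$$
Outside an event of probability at most $Cv_mP(|e|>t_m)\le C\pi_k$, this changes the sums by $O(v_m/t_m)=o(t_m)$.

Let $Z_i$ be the function $e_i'L\{(x_i-y)/h\}$ of $(y,h)\in B(x,h_m)\times[h_n,h_m]$, with the supremum norm. These functions lie in a fixed finite-dimensional space. The proof of (3.4) gives $E\|\sum Z_i\|\le Cv_m^{1/2}=o(t_m)$, while (3.3) gives $\sigma^2\le\{\lambda+o(1)\}\kappa(x)^2v_m$. Also $t_m^{-q}\sum E\|Z_i\|^q\le C\pi_k$. The interval therefore contributes at most
$$\exp\Big[-\frac{\{2c^2-o(1)\}b_m}{(2+\eta)\lambda}\Big]+C\pi_k.$$
Since $b_m=\log k+O(1)$, it remains to take $\eta$ and $\lambda-1$ small. □

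We now describe deviations of prescribed size. A *spike* at $(x,n)$, of height $c$ and tolerance $\varepsilon$, is an event determined by the errors with indices in some set $J\subseteq(n/b_n,n]$, on which
$$M_p^J(x)\le\kappa(x)\min\{(c+\varepsilon)t_p,\ \varepsilon t_{nb_n}\}\quad\text{for all }p,\tag{3.6}$$
$$|S_n^J(y)|\ge(c-\varepsilon)\kappa(x)t_n\quad\text{for all }y\in B(x,h_n/b_n).\tag{3.7}$$
As part of the definition we ask that $n$ be so large that $w_p\le\varepsilon\kappa(x)t_p$ for $p\in W_n$.

Suppose that the spike occurs, that $J'$ is disjoint from $J$, and that $M_p^{J'}(x)\le w_p$ for all $p\in W_n$. Considering separately the $p$ before, within and after $W_n$, we see that
$$\begin{aligned}M_p^{J\cup J'}(x)&\le(c+2\varepsilon)\kappa(x)t_p&&\text{whenever }M_p^{J'}(x)\le c\kappa(x)t_p,\\ |S_n^{J\cup J'}(y)|&\ge(c-2\varepsilon)\kappa(x)t_n&&\text{for all }y\in B(x,h_n/b_n).\end{aligned}\tag{3.8}$$

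**LEMMA 3.5.** *Given $c_1>0$, there is a sequence $\varepsilon_n\to0$ with the following property. For large $n$, all $x\in D$ and all $0<c\le c_1$, there is a spike $\mathscr S(x,n,c)$ at $(x,n)$, of height $c$ and tolerance $\varepsilon_n$, with index set*
$$J(x,n)=\{i:n/b_n<i\le n,\ \|x_i-x\|\le2h_n\}$$
*and probability at least $\exp\{-(c^2+\varepsilon_n)b_n\}$. On this spike, (3.7) holds without absolute value signs.*

PROOF. For $i\in J=J(x,n)$ put
$$\mu_i=ct_nL\{(x_i-x)/h_n\}/\{\kappa(x)v_n\}.$$
Only $O(v_{n/b_n})=o(v_n)$ indices $i\le n/b_n$ have $\|x_i-x\|\le2h_n$. Thus (3.3) and the continuity of translation in $L^2$ give
$$\sum_{i\in J}\mu_i^2=\{2c^2+o(1)\}b_n,\qquad \sum_{i\in J}\mu_iL\{(x_i-y)/h_n\}=\{c+o(1)\}\kappa(x)t_n,\tag{3.9}$$
uniformly in $y\in B(x,h_n/b_n)$. For $p>n/b_n$ and $y\in B(x,h_p)$, the Cauchy–Schwarz inequality, with (3.3) and $\#J\le Cv_n$, gives
$$\Big|\sum_{i\in J,\,i\le p}\mu_iL\{(x_i-y)/h_p\}\Big|\le\min[\{c+o(1)\}\kappa(x)t_p,\ Ct_n].\tag{3.10}$$
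Let $\tilde M_p$ be the version of $M_p^J(x)$ formed from the variables $e_i-\mu_i$. Let $\mathscr S$ be the event that $\tilde M_p\le w_{\min(p,n)}$ for all $p$. Since $t_n=o(t_{nb_n})$, results (3.9) and (3.10) show that $\mathscr S$ is a spike of the required kind, if $\varepsilon_n\to0$ slowly enough.

To bound its probability, define
$$\psi(z)=\frac{zI(|z|\le v_n^{1/4})-E\{eI(|e|\le v_n^{1/4})\}}{E\{e^2I(|e|\le v_n^{1/4})\}}.$$
Then $E\psi(e)=0$, $E\{e\psi(e)\}=1$, $E\{\psi(e)^2\}\to1$ and $\max_i\sup|\mu_i\psi|\to0$. Let $Q$ have density $\prod_{i\in J}\{1+\mu_i\psi(e_i)\}$ with respect to $P$. Under $Q$ these errors are independent, with means $\mu_i$ and variances at most 2. So $Q(\mathscr S)\to1$ by Lemma 3.2. The relative entropy of $Q$ with respect to $P$ is
$$H=\sum_{i\in J}E[\{1+\mu_i\psi(e)\}\log\{1+\mu_i\psi(e)\}]=\{\tfrac12+o(1)\}\sum_{i\in J}\mu_i^2.$$
The standard inequality $Q(\mathscr S)\log\{1/P(\mathscr S)\}\le H+\log2$ and (3.9) complete the proof. □

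**LEMMA 3.6.** *Let $\mathscr I$ be a family of bounded sets which contains all subsets and closures of its members. If a Borel set $F\subseteq U$ is not a countable union of members of $\mathscr I$, then it contains a nonempty $G_\delta$ set $G$, with compact closure in $U$, no portion of which belongs to $\mathscr I$.*

PROOF. Solecki [20] proved that if an analytic subset of a Polish space cannot be covered by countably many members of a given family of closed sets, then it has a $G_\delta$ subset which cannot be so covered. Apply this to the closed members of $\mathscr I$. Remove from the resulting set all portions which can be so covered. By the Lindelöf property their union can also be covered, so the remainder is nonempty and none of its portions can be. Intersect the remainder with a small open ball about one of its points. □

## 4. Proof of main theorem

Steps (i) and (ii) confine $\Lambda(F)$ between the stated endpoints. Applied to a single point, they also show that $1\in\Lambda(F)$. Steps (iii) and (iv) produce the other values.

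In Steps (ii) and (iii) we use integers $n_0<n_1<\cdots$, with $n_0$ large, such that $\lfloor n_k/b_{n_k}\rfloor=n_{k-1}$. These exist because $n/b_n$ tends to infinity with increments less than 1. They satisfy
$$n_k/n_{k-1}\ge b_{n_0},\qquad \log n_k=k^{1+o(1)},\qquad b_{n_k}\sim\log k.$$

**STEP (i). Upper bound.** Suppose that $F$ is admissible, $\rho>\rho(F)$ and $c^2>\theta>1+\rho$. Then $F$ is a countable union of sets $A$, with compact closure in $U$, which satisfy both (2.5) and $N(A,r)=O\{(\log 1/r)^\rho\}$. Cover such a set by at most $CN(A,h_{2^k})$ balls of radius $h_{2^{k+1}}$ centred in $A$, and apply Lemma 3.4 at each centre. By Lemma 3.3,
$$\sum_kN(A,h_{2^k})(k^{-\theta}+\pi_k)<\infty.$$
The Borel–Cantelli lemma and the uniform continuity of $\kappa$ on $A$ give $\sup_A\Lambda\le c$ almost surely. Hence $\sup_F\Lambda\le\{1+\rho(F)\}^{1/2}$.

**STEP (ii). Lower bound.** Let $c>0$ and $\delta(F)<s<1-c^2$. We shall show that with probability 1,
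$$\limsup_{n\to\infty}S_n(y)/\{\kappa(y)t_n\}\ge c\quad\text{for all }y\in F.\tag{4.1}$$
We may assume $F\subseteq D$. Fix $x\in D$, and call $k$ *quiet* if $M_{n_k}^{[1,n_{k-1}]}(x)\le v_{n_k}^{1/2}$. We first show that most $k$ are quiet.

Put $J_0=[1,n_0]$, $J_j=(n_{j-1},n_j]$ for $j\ge1$, and
$$T_j=\sup_{p\ge n_j}M_p^{J_j}(x),\qquad R_j=\#\{k>j:T_j>2^{j-k}v_{n_k}^{1/2}\}.$$
The $R_j$ are independent, and each $k$ which is not quiet is counted by some $R_j$ with $j<k$. Given $\Gamma>4$, we may by (3.1) choose $n_0$ so that $v_{n_{k+1}}\ge\Gamma v_{n_k}$ for all $k$. Then (3.4) gives $P(R_j\ge l)\le C(4/\Gamma)^l$. Take $\Gamma$ so large that $E\exp(R_j)\le\exp(1/8)$. By Markov's inequality, for every $l$,
$$P(\text{at least }l/4\text{ of the integers }1\le k\le l\text{ are not quiet})\le\exp(-l/8).\tag{4.2}$$

For small $r$, let $l$ be the largest integer with $h_{n_l}/b_{n_l}\ge r$, so that $l=(\log 1/r)^{1+o(1)}$. For $l/2<k\le l$, the spike $\mathscr S_k=\mathscr S(x,n_k,c)$ has probability at least $\omega$, where $\omega=l^{-c^2-o(1)}$. It is independent of $e_1,\dots,e_{n_{k-1}}$, and these errors decide whether $k$ is quiet. By successive conditioning,
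$$E\prod_{l/2<k\le l,\ k\text{ quiet}}\frac{I(\mathscr S_k\text{ fails})}{1-\omega}\le1.$$
Together with (4.2), this shows that the probability that $\mathscr S_k$ fails for every quiet $k\in(l/2,l]$ is at most
$$\exp(-l/8)+\exp(-\omega l/4)\le\phi_s(r)$$
for small $r$. On the other hand, if $k$ is quiet and $\mathscr S_k$ occurs, then $S_{n_k}(y)\ge\{c-o(1)\}\kappa(y)t_{n_k}$ throughout $B(x,r)$.

Given $m$ and $\varepsilon>0$, consider the set of $y\in F$ such that $S_n(y)<(c-\varepsilon)\kappa(y)t_n$ for all $n\ge m$. We have shown that for small $r$ it misses $B(x,r)$, outside an event of probability at most $\phi_s(r)$. Since $\mathscr H^{\phi_s}(F)=0$, we can cover $F$ by small balls centred in $F$ for which $\sum\phi_s(r_j)$ is as small as we please. The set is therefore almost surely empty, which proves (4.1). The same argument applies to $-S_n$.

**STEP (iii). Values above 1.** If $F$ is not admissible, put $c^*=\infty$ and let $\mathscr I$ consist of the bounded sets satisfying (2.5). If $F$ is admissible, we may assume $\rho(F)>0$. In that case fix $0<\rho<\rho(F)$, put $c^*=(1+\rho)^{1/2}$, and let $\mathscr I$ consist of the sets with $N(A,r)=O\{(\log 1/r)^\rho\}$. It suffices to prove that in either case, almost surely,
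$$(1,c^*]\subseteq\Lambda(F).\tag{4.3}$$
Take $G$ from Lemma 3.6, let $D$ be its closure, and let $G_0$ be a countable dense subset of $G$.

PART (a). *A supply of spikes.* Let $1<c<c^*$ and $0<\varepsilon\le1$, and let $O$ be an open set meeting $G$. We construct independent spikes of height $c$ and tolerance $\varepsilon$ whose probabilities have infinite sum. They will be at pairs $(x,n)$ with $x\in G_0\cap O$, finitely many for each $n$.

Write $A=G\cap O$, and let $A_n$ be a maximal $5h_n$-separated subset of $G_0\cap O$. Then $\#A_n\ge C^{-1}N(A,h_n)$.

Suppose first that $c^*<\infty$. Take the spikes $\mathscr S(x,n_k,c)$ with $x\in A_{n_k}$ and $k$ large. Their index sets are disjoint. Since $A\notin\mathscr I$, we have $N(A,h_{n_k})\ge k^{\rho-o(1)}$ along a subsequence. For $k$ in this subsequence, the spikes at $n_k,\dots,n_{2k}$ have total probability at least $k^{1+\rho-c^2-o(1)}$, which tends to infinity.

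Suppose next that $c^*=\infty$. By right continuity of $K$, there are balls throughout which $|L|$ is as close as we please to $\sup|L|$. Hence, after shrinking $O$ and redefining $A$ and $A_n$ accordingly, we can find $0<\gamma<\gamma'$ and a ball $B(u_0,2\eta)$ inside the unit ball such that
$$\gamma'\sup|L|\le(c+\varepsilon)\kappa(x),\qquad \gamma|L(u)|\ge(c-\varepsilon)\kappa(x)$$
for all $x\in O$ and $u\in B(u_0,2\eta)$. Let $\mathscr N$ be the set of $n$ such that $x_n\in x+h_nB(u_0,\eta)$ for some $x\in G_0\cap O$. For large $n\in\mathscr N$, the event
$$\mathscr S_n=\{\gamma t_n\le|e_n|\le\gamma't_n\}$$
is a spike at such a pair $(x,n)$, with index set $\{n\}$. These events are independent.

By (3.1), we may choose $\lambda>1$ so close to 1 that for large $m$ and $m<n\le\lambda m$,
$$h_mB(u_0,\eta/2)\subseteq h_nB(u_0,\eta),\qquad \gamma t_n\le\gamma't_{m-1}.$$
The balls $x+h_mB(u_0,\eta/2)$, $x\in A_m$, are disjoint. By Lemma 3.1, each contains $x_n$ for at least $v_m/C$ indices $n\in(m,\lambda m]$. Thus $\mathscr N$ has at least $\Psi_A(m)/C$ elements in this interval. If $m=\tau(z/\gamma')$, all of them satisfy $\gamma t_n\le z\le\gamma't_n$. Consequently
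$$\sum_{n\in\mathscr N}P(\mathscr S_n)\ge C^{-1}E\Psi_A\{\tau(|e|/\gamma')\}-C=\infty,$$
by Lemma 3.3 and the fact that $A\notin\mathscr I$.

PART (b). *Control of the other errors.* Call $x\in G_0$ *$(m,c,\varepsilon)$-good* if
$$M_p(x)\le(c+2\varepsilon)\kappa(x)t_p\quad\text{for all }p\ge m,$$
and there is an $n\ge m$, called a witness, such that
$$|S_n(y)|\ge(c-2\varepsilon)\kappa(x)t_n\quad\text{for all }y\in B(x,h_n/b_n).$$

Given a spike from Part (a) at $(x,n)$ with $n\ge m$, let $J'$ be the complement of its index set. Let $\mathscr R$ be the event that $M_p^{J'}(x)\le c\kappa(x)t_p$ for all $p\ge m$, and $M_p^{J'}(x)\le w_p$ for all $p\in W_n$. This event is independent of the spike. Since $c>1$, Lemmas 3.2–3.4 show that it fails with probability at most $\eta_m$, where $0<\eta_m\to0$ and $\eta_m$ does not depend on $O$ or on the spike. If both events occur, then $x$ is good, by (3.8).

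Choose finitely many of the spikes, all with $n\ge m$, whose probabilities sum to a number between $\eta_m^{-1/2}$ and $\eta_m^{-1/2}+1$. If $O$ contains no good point, then either none of these spikes occurs, or one occurs without its event $\mathscr R$. This has probability at most
$$\exp(-\eta_m^{-1/2})+(\eta_m^{-1/2}+1)\eta_m,$$
which tends to zero uniformly in $O$. Let $O$ shrink to a point of $G_0$, and then let $m\to\infty$. We conclude that the following holds with probability 1.

(4.4) *For all $y\in G_0$, all rational $c\in(1,c^*)$ and all rational $\varepsilon\in(0,1]$, there are arbitrarily large $m$ such that every neighbourhood of $y$ contains an $(m,c,\varepsilon)$-good point.*

PART (c). *Derivation of (4.3).* Fix an outcome for which (4.4) holds, and any $c\in(1,c^*]$. Choose rationals $c_j\in(1,c^*)$ tending to $c$, and write $G=\bigcap V_j$ with $V_j$ open. Start with $O_0=\mathbb R^d$ and a point $y_1$ which is $(m_1,c_1,1)$-good for some $m_1$.

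Suppose that $y_j\in O_{j-1}$ is $(m_j,c_j,1/j)$-good. Choose $m_{j+1}$, larger than a witness for $y_j$, as in (4.4) for $y_j$, $c_{j+1}$ and $1/(j+1)$. Let $O_j$ be an open ball about $y_j$, of radius at most $h_{m_{j+1}}/b_{m_{j+1}}$, whose closure lies in $O_{j-1}\cap V_j$. Then choose an $(m_{j+1},c_{j+1},1/(j+1))$-good point $y_{j+1}\in O_j$.

The $y_j$ converge to a point $y$ which lies in every $O_j$, and hence in $G$. By construction,
$$c_j-2/j\le\max_{m_j\le p<m_{j+1}}\frac{|S_p(y)|}{\kappa(y_j)t_p}\le c_j+2/j.$$
Therefore $\Lambda(y)=c$, proving (4.3).

**STEP (iv). Values below 1.** We may assume $\delta(F)>0$. Let $\{1-\delta(F)\}^{1/2}<c_0<1$. It suffices to prove that almost surely
$$[c_0,1]\subseteq\Lambda(F).\tag{4.5}$$
Choose $1-c_0^2<s<s'<\delta(F)$ and $1-s<\theta<c_0^2$. Since $\mathscr H^{\phi_{s'}}(F)>0$, Frostman's lemma for general gauges ([2], Section II) provides a probability measure $\mu$ on a compact set $D\subseteq F$, with $\mu\{B(x,r)\}\le C\phi_{s'}(r)$ for small $r$.

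PART (a). *One block of errors.* Put
$$m_j=\lfloor\exp(j^{1/s})\rfloor,\qquad I_j=(m_j,m_{j+1}],\qquad p_j=\lfloor(m_jm_{j+1})^{1/2}\rfloor.$$
Since $\log(m_{j+1}/m_j)\asymp j^{1/s-1}$ and $b_{p_j}\sim s^{-1}\log j$, we have $W_{p_j}\subseteq I_j$ for large $j$. For $x\in D$ and $c_0\le c\le1$, put $J'=I_j\setminus J(x,p_j)$. Let $\mathscr E_j(x,c)$ be the event that $\mathscr S(x,p_j,c)$ occurs and that all three of the following hold:
$$\begin{aligned}M_p^{J'}(x)&\le c_0\kappa(x)t_p&&\text{for }p\in I_j,\\ M_p^{J'}(x)&\le w_p&&\text{for }p\in W_{p_j},\\ M_p^{J'}(x)&\le w_{m_{j+1}}&&\text{for }p>m_{j+1}.\end{aligned}$$
The block $I_j$ meets $O(j^{1/s-1})$ intervals $(2^k,2^{k+1}]$, each with $k\asymp j^{1/s}$. By Lemmas 3.3 and 3.4, the first requirement fails with probability $O(j^{(1-s-\theta)/s})+o(1)=o(1)$. The other two fail with probability $o(1)$, by Lemma 3.2. All three are independent of the spike, so for large $j$,
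$$P\{\mathscr E_j(x,c)\}\ge j^{-2/s}.\tag{4.6}$$
The event $\mathscr E_j(x,c)$ involves only errors with $i\in I_j$ and $\|x_i-x\|\le2h_{m_j}$. On it, by (3.1), (3.6) and (3.8),
$$\begin{aligned}M_p^{I_j}(x)&\le\{c+o(1)\}\kappa(x)t_p&&\text{for }p\in I_j,\\ M_p^{I_j}(x)&\le2w_{m_{j+1}}&&\text{for }p>m_{j+1},\\ |S_{p_j}^{I_j}(y)|&\ge\{c-o(1)\}\kappa(x)t_{p_j}&&\text{for }y\in B(x,h_{p_j}/b_{p_j}).\end{aligned}\tag{4.7}$$
Here $o(1)$ is nonrandom and tends to zero as $j\to\infty$, uniformly in $x$ and $c$.

PART (b). *Derivation of (4.5).* We use product martingales of the type studied by Kahane [12], one for each sequence of heights. Fix a large $j_0$ and an integer $l\ge j_0$. Let $\mu_l$ be a finitely supported probability measure on $D$, obtained from $\mu$ by moving mass a distance at most $h_{m_l}$. For $j_0\le j\le l$,
$$\mu_l\{B(x,4h_{m_j})\}\le\mu\{B(x,5h_{m_j})\}\le\exp(-j^{s'/s}/C).\tag{4.8}$$
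Let $\mathbf c=(c_j)$ range over all sequences with $c_j\in\{c_0+(1-c_0)k/j:1\le k\le j\}$. Put $X_{j_0-1}(\mathbf c)=1$ and
$$X_j(\mathbf c)=\int\prod_{k=j_0}^j\frac{I\{\mathscr E_k(x,c_k)\}}{P\{\mathscr E_k(x,c_k)\}}\,\mu_l(dx),\qquad j_0\le j\le l.$$
By (4.6), the integrand of $X_j-X_{j-1}$ is at most $(j!)^{2/s}$ in absolute value. Conditional on the earlier blocks it has zero mean, and its values at points more than $4h_{m_j}$ apart are independent. There are at most $j!$ choices of $(c_{j_0},\dots,c_j)$. Hence by (4.8) and Chebyshev's inequality,
$$P\Big\{\max_{\mathbf c}|X_j(\mathbf c)-X_{j-1}(\mathbf c)|>2^{-j}\Big\}\le4^j(j!)^{1+4/s}\exp(-j^{s'/s}/C).$$
The right-hand side is summable, because $s'>s$. Given $\eta>0$, we may therefore fix $j_0$ so that for each $l$, with probability at least $1-\eta$, we have $X_l(\mathbf c)\ge1/2$ for all $\mathbf c$. With probability at least $1-\eta$, this happens for infinitely many $l$.

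Fix such an outcome and any $c\in[c_0,1]$, and choose $\mathbf c$ with $c_j\to c$. For infinitely many $l$ there is a point $y_l\in D$ at which $\mathscr E_j(y_l,c_j)$ occurs for all $j_0\le j\le l$. Let $y\in D$ be a limit point of the $y_l$. Each inequality in (4.7) holds on a ball about $y_l$ whose radius does not depend on $l$. Each therefore passes to the sums $S_p^{I_j}(y)$, with $\kappa(y)$ in place of $\kappa(x)$.

For $p\in I_j$, the indices preceding $I_j$ contribute to $|S_p(y)|$ at most
$$\sup|L|\sum_{i\le m_{j_0}}|e_i|+2\sum_{k\le j}w_{m_k}=O(w_{m_j})=o(t_p).$$
The first and third lines of (4.7) now give $\Lambda(y)=c$. Since $\eta$ is arbitrary, (4.5) follows, and the theorem is proved. □

**PROOF OF COROLLARY.** Under (c) we have $\rho(F)=\delta(F)=0$, and Lemma 3.3 shows that $F$ is admissible for every distribution satisfying (2.2). The theorem then gives (a), which implies (b).

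Suppose that (c) fails. By Lemma 3.6, $F$ contains a nonempty $G_\delta$ set $G$ such that $N(A,h_n)/b_n$ is unbounded for every portion $A$ of $G$. Let $A^{(1)},A^{(2)},\dots$ list the nonempty intersections of $G$ with rational open balls, each appearing infinitely often. Choose integers $16<l_1<l_2<\cdots$ with $t_{l_1}\ge1$ and
$$N(A^{(j)},h_{l_j})\ge2^jb_{l_j}.$$
Let $e$ be symmetric, with $P(|e|=t_{l_j})=2^{-j}t_{l_j}^{-2}$ for $j\ge1$ and its remaining mass at zero. Then (2.2) holds, and for every portion $A$ of $G$,
$$E\Psi_A\{\tau(|e|)\}\ge\sum_j2^{-j}\frac{N(A,h_{l_j})}{2b_{l_j}}=\infty.$$
By Lemma 3.3, no portion of $G$ satisfies (2.5). By Baire's theorem, any countable cover of $F$ has a member whose closure contains a portion of $G$. So $F$ is not admissible for these errors, and by the theorem it almost surely contains a point where $\Lambda=\infty$. Thus (b) fails. □
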